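# Nonlinear Gains Make Distributed Zeroth-Order Optimization Noise-Adaptive Without a Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the distributed zeroth-order method ZOOM-PB, every agent passes its gradient estimate through a memoryless nonlinear gain. The known theory shows that this gain does not damage the rate. We ask whether such a gain can achieve a rate that no stepsize schedule can, and show that it can. Under the Polyak–Łojasiewicz condition, we require a last-iterate statistical error $\mathcal O(\sigma^2/(nT))$ from one tuning that knows neither the noise level $\sigma$ nor the stopping round $T$. With a linear gain, the initialization transient is then at best polynomial. With the anchored powerball gain it is stretched exponential, and we find the exact exponent on a scalar problem. A logarithmic gain makes it exponential. This gain needs no extra state and tolerates heterogeneous agents and asymmetric noise with only two moments.

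## I. Introduction

Consider $n$ agents that use function values and neighbor communication to solve

$$\min_{x\in\mathbb R^p} f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\mathbb E[F_i(x,\xi_i)].\tag{1}$$

Zhang, Liu, Zhang, and Xie [1] study one-state recursions

$$x_{i,k+1}=x_{i,k}-\alpha\sum_jL_{ij}x_{j,k}-\phi_k(g_{i,k}).\tag{2}$$

Here $L$ is the graph Laplacian, $g_{i,k}$ is a zeroth-order (ZO) gradient estimate, and the predetermined gain $\phi_k$ acts componentwise. Their ZOOM method takes $\phi_k(g)=\eta_kg$. Their ZOOM-PB method mixes in the powerball map of [2]:

$$\phi_k(g)=\eta_k\big[(1-\beta_k)g+\beta_k\mathcal P_{\gamma,\tau}(g)\big],\qquad \mathcal P_{\gamma,\tau}(g)=\tau^{1-\gamma}\operatorname{sgn}(g)|g|^\gamma.\tag{3}$$

Under the Polyak–Łojasiewicz (PL) condition, [1] proves the same bound for both: a polynomial transient plus $\mathcal O(p/(nT))$. The nonlinearity enters that proof only as an error term. *Can it provably do better than every linear gain?*

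We compare gains through guarantees of the form

$$\mathbb E[f(\bar x_T)-f^*]\le B(T)+\mathcal O\!\left(\frac{\sigma^2}{nT}\right)\quad\text{for all }\sigma\ge0\text{ and }T\ge T_0,\tag{4}$$

where $\sigma$ measures noise and heterogeneity. The tuning, $B$, and $T_0$ may not depend on $\sigma$. A fast transient $B$ calls for a constant stepsize until the noise floor is reached, and a harmonic one afterwards. A schedule cannot know when to switch. A nonlinear gain can read this from the size of its input.

With $\log_+=\max\{\log,0\}$, define the *logarithmic gain*

$$\mathcal Q_\tau(g)=\frac{g}{\ell_\tau(|g|)},\qquad \ell_\tau(v)=1+\frac1{12}\log_+\frac v\tau,\tag{5}$$

and shrink its reference scale as $\tau_k=\tau e^{-ck}$. An input of size $v\le\tau$ passes unchanged until the time $k_v$ at which $\tau_k$ reaches $v$. Afterwards it is divided by $1+c(k-k_v)/12$. Every magnitude therefore has its own constant-then-harmonic schedule, and no switching time is stored.

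This paper has three results. First, the logarithmic gain attains (4) with an exponential $B$ (Theorem 1). Second, ZOOM-PB attains $B(T)=e^{-T^\theta}$ for every $\theta<1$ when its nonlinear weight decays geometrically (Theorem 2). Third, no linear schedule beats a polynomial and no ZOOM-PB schedule reaches an exponential (Theorem 3).

The main difficulty is the one identified in [1]: a nonlinearity applied before averaging creates bias. Inequality (6a) controls it. It shows that $\mathcal Q_\tau$ is nearly linear around every scale $m\gg\tau$ at once, with a slope that depends on $m$.

**Proposition 1.** *Write $\mathcal Q=\mathcal Q_\tau$ and $\ell=\ell_\tau$. For $g,z\in\mathbb R$, $m>0$, $v\in\mathbb R^p$, and $q\in\{2,3\}$,*

$$\Big|\mathcal Q(g)-\frac g{\ell(m)}\Big|\le\frac{m+g^2/m}{12\,\ell(m)^2},\tag{6a}$$

$$|\mathcal Q(g+z)-\mathcal Q(g)|\le2\mathcal Q(|z|),\tag{6b}$$

$$\sum_j\frac{v_j^2}{\ell(|v_j|)^q}\le\frac{\|v\|^2+m^2}{\ell(m/\sqrt p)^q}.\tag{6c}$$

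*Proof.* For $g\ne0$ put $t=|\log(|g|/m)|$. The left side of (6a) is at most $|g|t/(12\ell(m)\ell(|g|))$. If $|g|\ge m$, use $\ell(|g|)\ge\ell(m)$ and $t\le|g|/m$. If $|g|<m$, use $\ell(m)\le(1+t)\ell(|g|)$ and $|g|t(1+t)=me^{-t}t(1+t)\le m$.

On $(0,\infty)$, $\mathcal Q$ increases and $\mathcal Q(t)/t$ does not, so $\mathcal Q$ is subadditive. This gives (6b) when $g$ and $g+z$ have the same sign. Otherwise both have modulus at most $|z|$.

Finally, $\ell(t)$ and $t^2/\ell(t)^q$ are nondecreasing. Hence the $j$th term of (6c) is at most $\max\{v_j^2,m^2/p\}/\ell(m/\sqrt p)^q$. ∎

**Table I.** Last-iterate transients that accompany a statistical term of order $1/T$.

| Method | Uses $T$ | Transient |
|---|---|---|
| Single-agent SGD, two-phase schedule [4] | yes | exponential |
| ZOOM-PB as analyzed in [1] | no | polynomial |
| Any linear schedule (Theorem 3) | no | at best polynomial |
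| ZOOM-PB (Theorems 2 and 3) | no | stretched exponential, and no better |
| Logarithmic gain (Theorem 1) | no | exponential |

### A. Relation to Existing Noise-Adaptive and Nonlinear Methods

Exponential transients without knowledge of $\sigma$ are known when $T$ is given. Building on Stich [3], Khaled and Richtárik [4, Thm. 3] obtain $e^{-T/(2\kappa)}(f(x_0)-f^*)+9\kappa\sigma^2/(2\nu T)$ for PL constant $\nu$ and condition number $\kappa$. Their schedule switches at $T/2$. Exponential stepsizes [5], [6] also use $T$. The multistage method of [7] uses $T$ or $\sigma$ for its exponential term, and the decentralized rates of [8] use tuned stepsizes. It is shown in [6] that polynomially decaying stepsizes are not noise-adaptive. Theorem 3 covers all deterministic nonnegative schedules, as well as the nonlinear family (3).

Doubling the horizon removes the need to know $T$, but only for a stored copy of the last completed run. That copy is a second state vector. The guarantee also does not cover the working iterates, which are physical waypoints in [1]. Rules such as Kesten's [9] store statistics of past gradients. To our knowledge, (4) with exponential $B$ is new for memoryless updates, even for one agent with stochastic gradients. For nonsmooth problems, [10] proves a different, logarithmic cost of an unknown horizon.

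Analyses of fixed nonlinearities assume symmetric noise or reach only a neighborhood of the solution [11], [12]. Non-affine aggregation can also destroy monotonicity [13]. Geometrically shrinking scales are an old device, used in subgradient steps [14], zooming quantizers [15], and clipping levels [16]. The new ingredient here is the logarithmic response outside the shrinking window.

## II. Problem Setup and Algorithm

Let $\bar x_k=n^{-1}\sum_ix_{i,k}$ and $\chi_k=n^{-1}\sum_i\|x_{i,k}-\bar x_k\|^2$. Write $\mathbb E_k$ for expectation given the history before round $k$. The assumptions are those of the PL theorem in [1].

**Assumption 1.** The graph is undirected and connected. The function $f$ attains its minimum $f^*$, and $\|\nabla f(x)\|^2\ge2\nu(f(x)-f^*)$ for some $\nu>0$.

**Assumption 2.** Almost every $F_i(\cdot,\xi_i)$ is $L_f$-smooth, with $\kappa=L_f/\nu\ge1$.

**Assumption 3.** Each $\partial_jF_i(x,\xi_i)$ has mean $\partial_jf_i(x)$ and variance at most $\zeta^2$. Moreover, $\|\nabla f_i(x)-\nabla f(x)\|\le\varsigma$. Samples are independent across agents and rounds.

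Set $\sigma^2=p\zeta^2+\varsigma^2$. Agent $i$ uses one sample to form

$$g_{i,k}=\sum_{j=1}^p\frac{F_i(x_{i,k}+\delta_ke_j,\xi_{i,k})-F_i(x_{i,k}-\delta_ke_j,\xi_{i,k})}{2\delta_k}\,e_j.\tag{7}$$

Component $j$ is an average of $\partial_jF_i$ over a segment. Jensen's inequality and smoothness therefore give

$$\mathbb E_k\|g_{i,k}-\mathbb E_kg_{i,k}\|^2\le p\zeta^2,\qquad\|\mathbb E_kg_{i,k}-\nabla f_i(x_{i,k})\|\le\tfrac12\sqrt p\,L_f\delta_k.\tag{8}$$

The upper bounds use the estimator only through (8). They also cover one-sided differences and, with $\delta_k=0$, stochastic gradients.

Fix $0<\alpha<2/\lambda_n(L)$ and let $\vartheta=1-\max_{i\ge2}|1-\alpha\lambda_i(L)|$, with $\vartheta=1$ if $n=1$. Choose

$$0<\eta\le\frac{\vartheta^2}{20nL_f},\qquad c=\frac{\nu\eta}{24},\qquad\delta_k=\delta_0(1-\nu\eta)^{k/2}.\tag{9}$$

> **Algorithm 1: ZOOM-LG**
>
> **Input:** $\alpha,\tau,\delta_0>0$, the parameters (9), and initial points $x_{i,0}$.
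>
> In round $k=0,1,\ldots$, each agent $i$:
> 1. exchanges $x_{i,k}$ with its neighbors;
> 2. forms $g_{i,k}$ by (7);
> 3. applies (2) with $\phi_k=\eta\,\mathcal Q_{\tau_k}$ and $\tau_k=\tau e^{-ck}$.

Each agent stores and sends one $p$-vector and makes $2p$ queries per round.

**Remark 1.** Estimator (7) probes every coordinate. The rates in [1] assume that the sampled fraction of coordinates is bounded below, so this changes the query count by a constant factor. We make no claim for randomly subsampled coordinates or for independent measurement noise.

## III. Convergence Results

We combine objective error and disagreement as in [1], and add a term for the radius:

$$W_k=f(\bar x_k)-f^*+\frac{\vartheta L_f}{n}\chi_k+\Delta_k,\qquad\Delta_k=\frac{5pL_f^2\delta_k^2}{\nu}.\tag{10}$$

Put $M=4nL_f/\vartheta$ and $J=\log(3np\kappa/\vartheta)$. In this section and Appendices A–C, $C$ denotes an absolute constant.

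**Lemma 1.** *Let Assumptions 1–3 and (9) hold. Suppose round $k$ uses $\phi_k=h\mathcal Q_{\tau_k}$ with $0<h\le\eta$. Take any $s>0$ with $s\ge\sigma$, and write $\ell=\ell_{\tau_k}$ and $\ell_*=\ell(s/\sqrt p)$. Conditionally on the history, there are a fixed vector $y$, independent centered vectors $S_i$, and random numbers $R_i\ge s$ with $\mathbb E_kR_i^2\le2s^2$, such that*

$$W_{k+1}\le\Big\|y+\sum_{i=1}^nS_i\Big\|^2,\tag{11a}$$

$$\|y\|^2\le\Big(1-\frac{\nu h}{2\ell(\sqrt{MW_k+2s^2})}\Big)W_k+\frac{hs^2}{\ell_*^3}+\frac{9L_fh^2s^2}{n\ell_*^2},\tag{11b}$$

$$\|S_i\|^2\le\frac{100L_fh^2R_i^2}{n^2\,\ell(R_i/\sqrt p)^2}.\tag{11c}$$

*For $\phi_k(g)=hg$, the same holds with $\ell\equiv1$ and without the bias term $hs^2/\ell_*^3$.*

*Proof.* Appendix A linearizes each coordinate at its own root-mean-square size, using (6a). ∎

The contraction in (11b) weakens when $W_k$ is large compared with $\tau_k^2$, and a single large noise sample can cause this. We therefore weight the error by a function of its logarithmic size. Fix $T\ge1/c$ and set $H=cT$ and $s=\max\{\sigma,\tau e^{-H/2}\}$. These quantities appear only in the analysis. Define

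$$A_k(w)=\frac12\log_+\frac{Mw+2s^2}{\tau_k^2},\qquad\Theta(A)=\frac{A^3}{A+H},\qquad\Psi_k(w)=w\,\Theta(A_k(w)).\tag{12}$$

**Lemma 2.** *Under Assumptions 1–3, Algorithm 1 satisfies, for every $k$,*

$$\mathbb E_k\Psi_{k+1}(W_{k+1})\le\Psi_k(W_k)+Cs^2\Big(\frac{L_f\eta^2}{n}+\frac{\eta J^3}{H}\Big).\tag{13}$$

*Proof.* Appendix B shows that the contraction in (11b) pays for the growth of the weight. The denominator in (11c) cancels the weight carried by large noise samples. ∎

**Theorem 1.** *Let Assumptions 1–3 hold and $\tau^2\ge MW_0$. For every $T\ge1/c$, Algorithm 1 satisfies*

$$\mathbb E[f(\bar x_T)-f^*]\le\mathbb EW_T\le\frac C\nu\big(\sigma^2+\tau^2e^{-cT}\big)\Big(\frac{\kappa}{nT}+\frac{J^3}{(cT)^2}\Big).\tag{14}$$

*For arbitrary $\tau>0$, the bound holds with the added term $CW_0\log_+^3(MW_0/\tau^2)/(cT)^3$.*

*Proof.* The choice of $s$ gives $A_T(w)\ge H/2$, so $\Psi_T(w)\ge H^2w/12$. Summing (13) and using $\eta/c=24/\nu$ yields

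$$\mathbb EW_T\le\frac{12\Psi_0(W_0)}{H^2}+\frac{Cs^2}{\nu}\Big(\frac\kappa{nT}+\frac{J^3}{H^2}\Big).$$

If $W_0>0$, then $2A_0(W_0)\le\log_+(MW_0/\tau^2)+\log(1+2s^2/(MW_0))$. Since $\Theta(A)\le A^3/H$ and $\log^3(1+t)\le Ct$,

$$\Psi_0(W_0)\le\frac CH\Big(W_0\log_+^3\frac{MW_0}{\tau^2}+\frac{s^2}M\Big).$$

Now use $M\ge\nu$, $H\ge1$, $J\ge1$, and $s^2\le\sigma^2+\tau^2e^{-cT}$. ∎

**Remark 2.** Take $n=1$, $\eta=1/(20L_f)$, and $\tau^2=MW_0$. For all $T\ge C\kappa J^3$ simultaneously, (14) is at most

$$W_0e^{-T/(960\kappa)}+C\kappa\sigma^2/(\nu T).$$

This is the known-horizon bound of [4], up to absolute constants in the factor and the exponent. Only an upper bound on $W_0$ is needed, and enlarging $\tau$ delays the transient logarithmically.

The next result concerns the gain of [1]. Fix $\gamma\in[1/2,1)$ and $a>2$, and let

$$\phi_k(g)=h_kg+\eta\mathcal P_{\gamma,\tau_k}(g),\qquad h_k=\frac{2a}{\nu(k+t_0)},\qquad\tau_k=\tau e^{-c'k},\tag{15}$$

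where $t_0=2a/(\nu\eta)$ and $c'=\nu\eta/(216p)$. This is (3) with $\eta_k=h_k+\eta e^{-c'(1-\gamma)k}$ and $\beta_k=1-h_k/\eta_k$. Constants $C_*$ may depend on $(n,p,L_f,\nu,\vartheta,\eta,\gamma,a)$, but not on $\sigma$, $\tau$, or $T$.

**Theorem 2.** *Let Assumptions 1–3 and (9) hold, let $\tau^2\ge MW_0$, and put $\theta=(a-2)/(a+1)$. For every $T\ge1$, ZOOM-PB with (7) and (15) satisfies*

$$\mathbb EW_T\le\big(\sigma^2+\tau^2e^{-c'T^\theta}\big)\Big(\frac{Ca\kappa}{\nu nT}+\frac{C_*}{T^2}\Big).\tag{16}$$

*Proof.* Appendix C proves the coarse bound

$$\mathbb EW_k\le108p^2\tau_k^2/\nu+5\eta k\sigma^2.\tag{17}$$

Let $k_0=\lceil T^\theta\rceil$ and $s=\max\{\sigma,\tau e^{-c'k_0/2}\}$. For $k\ge k_0$ we have $\tau_k\le se^{-c'k/2}$ and $\mathbb EW_k\le C_*ks^2$. By (20) and (21) in Appendix A, also $\mathbb E\|g_{i,k}\|^2\le C_*ks^2$. Jensen's inequality then gives

$$\mathbb E\|\mathcal P_{\gamma,\tau_k}(g_{i,k})\|^2\le C_*ke^{-c'(1-\gamma)k}s^2.$$

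Apply the linear case of Lemma 1 to the term $h_kg$, and then add the powerball displacement. The function $\sqrt{f-f^*}$ is $\sqrt{L_f/2}$-Lipschitz, so $\sqrt W$ is Lipschitz in the agents' states. By Cauchy–Schwarz,

$$\mathbb EW_{k+1}\le\Big(1-\frac a{k+t_0}\Big)\mathbb EW_k+\frac{Ca^2\kappa s^2}{\nu n(k+t_0)^2}+C_*ke^{-c'(1-\gamma)k/2}s^2.$$

Unroll from $k_0$, using $t_0\ge a$ and $\prod_{j=k}^{T-1}(1-a/(j+t_0))\le((k+t_0)/(T+t_0))^a$. The result is

$$\mathbb EW_T\le\frac{Ca\kappa s^2}{\nu nT}+C_*s^2k_0^{a+1}T^{-a}.$$

Since $k_0^{a+1}\le C_*T^{a-2}$, this proves (16). ∎

## IV. A Scalar Example with Exact Exponents

The limits of the linear and powerball gains already appear for $n=p=1$. Let $F(x,\xi)=x^2/2+\sigma\xi x$, where $\xi$ is a uniform random sign. Fix $\gamma\in[1/2,1)$ and write $\mathcal P=\mathcal P_{\gamma,1}$. Every tuning of (3), including one with a time-varying $\tau$, becomes

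$$x_{k+1}=x_k-a_kg_k-b_k\mathcal P(g_k),\qquad g_k=x_k+\sigma\xi_k,\tag{18}$$

with deterministic $a_k,b_k\ge0$.

We assume $a_k\ne1$ for all $k$, which excludes only a step that guesses the curvature exactly. Multiplying $F$ by $\lambda$ replaces $(a_k,b_k)$ by $(\lambda a_k,\lambda^\gamma b_k)$. Any schedule therefore meets the assumption for all but countably many curvatures.

A schedule *attains* $(B,V)$ if, for some $T_0$,

$$\mathbb Ex_T^2\le B(T)+V\sigma^2/T\qquad\text{for all }T\ge T_0,\ \sigma\ge0,\ |x_0|\le1.\tag{19}$$

The sample mean has variance $\sigma^2/T$, so $V$ is the permitted loss of statistical efficiency.

**Theorem 3.** *For $V>1$, put*

$$a_V=V+\sqrt{V^2-V},\qquad\theta_V=1-\frac1{2a_V}=\frac{1+\sqrt{1-1/V}}2.$$

1. *If a schedule with $b_k\equiv0$ attains $(B,V)$, then $B(T)=\Omega(T^{-2a_V})$.*
2. *If any schedule attains $(B,V)$ with $B(T)=\mathcal O(e^{-T^\theta})$, then $\theta\le\theta_V$.*
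3. *Both exponents are sharp. For $1<a<a_V$, a linear schedule attains $(\mathcal O(T^{-2a}),V)$. For $0<\theta<\theta_V$, some schedule attains $(e^{-T^\theta},V)$.*

*Proof.* See Appendix D. ∎

On the same problem, Theorem 1 gives (19) with an absolute constant $V$ and an exponential $B$. The three gains are thus strictly separated.

## V. Conclusion

A memoryless gain can adapt to an unknown noise level in a way that no stepsize schedule can. With the statistical term held at order $\sigma^2/(nT)$, linear, anchored powerball, and logarithmic gains give polynomial, stretched-exponential, and exponential transients. The tuning still uses $L_f$, $\nu$, the spectral gap, and a bound on the initial error. The numerical constants have not been optimized.

## Appendix A: One-Step Bounds

Drop the index $k$, and put $u=\nabla f(\bar x)$ and $F=f(\bar x)-f^*$. Write $g_i-u=z_i+d_i$ with $d_i=\mathbb E_kg_i-\nabla f_i(\bar x)$. By (8),

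$$\sum_i\mathbb E_kz_i=0,\qquad\frac1n\sum_i\mathbb E_k\|z_i\|^2\le\sigma^2,\qquad\frac1n\sum_i\|d_i\|^2\le D^2,\tag{20}$$

where $D^2=2L_f^2\chi+pL_f^2\delta^2/2$. Let $\Gamma=\vartheta^2L_f\chi/n+\nu\eta\Delta$. From (9), (10), and $\|u\|^2\le2L_fF$,

$$5\eta D^2\le\Gamma/2,\qquad\Gamma\ge\nu\eta(W-F),\qquad\|u\|^2+2D^2\le MW.\tag{21}$$

Suppose the agents mix and then subtract arbitrary vectors $w_i$ with mean $\bar w$. By Young's inequality, the new disagreement is at most $(1-\vartheta)\chi+(\vartheta n)^{-1}\sum_i\|w_i\|^2$. Smoothness then bounds the new value of (10):

$$W^{\rm new}\le W-\Gamma-\langle u,\bar w\rangle+\frac{L_f}2\|\bar w\|^2+\frac{L_f}{n^2}\sum_i\|w_i\|^2.\tag{22}$$

**Mean step.** Let $X$ be $g_i$ for a uniformly random agent $i$. Its conditional mean is $u+\bar d$, where $\|\bar d\|\le D$. Define

$$v_j^2=\mathbb E_k(X_j-u_j)^2,\qquad m_j^2=u_j^2+v_j^2,\qquad\ell_j=\ell(m_j),$$

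$$Y=\sum_j\frac{u_j^2}{\ell_j},\qquad Z_q=\sum_j\frac{v_j^2}{\ell_j^q}.$$

By (20), $\|v\|^2\le2s^2+2D^2$. Hence (6c), (21), and the PL condition give

$$Z_q\le\frac{3s^2}{\ell_*^q}+2D^2,\qquad Y\ge\frac{2\nu F}{\ell(\sqrt{MW+2s^2})}.\tag{23}$$

Let $\bar Q=\mathbb E_k\mathcal Q(X)$. Since $\mathbb E_kX_j^2\le2m_j^2$, applying (6a) at $m=m_j$ gives

$$\ell_j\bar Q_j=u_j+\bar d_j+r_j,\qquad|r_j|\le\frac{m_j}{4\ell_j}\le\frac14\Big(|u_j|+\frac{v_j}{\ell_j}\Big).$$

The case $m_j=0$ is trivial. Young's inequality and Cauchy–Schwarz now yield

$$\langle u,\bar Q\rangle\ge\tfrac12Y-2D^2-\tfrac18Z_3,\qquad\|\bar Q\|^2\le3(Y+D^2+Z_3).$$

The one-dimensional case of (6c) at $m=m_j$ gives $\mathbb E_k\|\mathcal Q(X)\|^2\le3(Y+Z_2)$.

Take $w_i=h\mathbb E_k\mathcal Q(g_i)$ in (22), and call the resulting states $x_i^+$ and value $W^+$. Using $L_fh\le1/20$ and the first bound in (23),

$$W^+\le W-\Gamma-\frac h4Y+3hD^2+\frac{hs^2}{\ell_*^3}+\frac{9L_fh^2s^2}{n\ell_*^2}.$$

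By (21) and (23), $W^+$ is at most the right side of (11b). For the linear gain, $r_j=0$ and the $Z_3$ terms are absent.

**Fluctuation.** The true states are $x_i^+-hN_i$, where $N_i=\mathcal Q(g_i)-\mathbb E_k\mathcal Q(g_i)$. Let $u^+=\nabla f(\bar x^+)$. Smoothness and completion of the square give

$$\begin{aligned}W_{k+1}\le{}&\Big[f(\bar x^+)-f^*-\frac{\|u^+\|^2}{2L_f}+\Delta_{k+1}\Big]+\frac{L_f}2\Big\|\frac{u^+}{L_f}-h\bar N\Big\|^2\\&+\frac{\vartheta L_f}{n^2}\sum_i\|x_i^+-\bar x^+-h(N_i-\bar N)\|^2.\end{aligned}$$

The bracket is nonnegative. The right side therefore equals $\|y+\sum_iS_i\|^2$, where $\|y\|^2=W^+$, each $S_i$ is linear in $N_i$, and $\|S_i\|^2\le2L_fh^2\|N_i\|^2/n^2$.

Put $R_i=\max\{s,\|g_i-\mathbb E_kg_i\|\}$, so that $\mathbb E_kR_i^2\le2s^2$. By (6b) and (6c),

$$\|\mathcal Q(g_i)-\mathcal Q(\mathbb E_kg_i)\|\le2\sqrt2\,R_i/\ell(R_i/\sqrt p).$$

The mean of the right side is at most $4s/\ell_*$, which is at most $4R_i/\ell(R_i/\sqrt p)$ by monotonicity. Thus $\|N_i\|\le7R_i/\ell(R_i/\sqrt p)$. This proves (11c) and completes Lemma 1.

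## Appendix B: Detailed Lyapunov Proof

Let $\omega(A)=(1+A)^3/(A+H)$. Since $H\ge1$, it is increasing, and $\omega(A+t)\le(1+t)^3\omega(A)$ for $t\ge0$. For $t\ge0$ and $P\ge1$, the bound $(1+t+P)^3\le4(1+t)^3+4P^3$ gives

$$\frac{\omega(t+P)}{(1+t)^2}\le4\Big(1+\frac{P^3}H\Big),\qquad\frac{\omega(t+P)}{(1+t)^3}\le\frac{8P^3}H.\tag{24}$$

Write $\Psi=\Psi_{k+1}$ and $\Omega(w)=\omega(A_{k+1}(w))$. Because $A_{k+1}(tw)\le A_{k+1}(w)+\frac12\log t$ for $t\ge1$,

$$\Omega(w)\le C(1+w/w')\,\Omega(w')\qquad(w\ge0,\ w'>0).\tag{25}$$

Differentiation gives $0\le\Theta'\le3A^2/(A+H)$ and $0\le\Theta''\le6A/(A+H)$. Where $A_{k+1}>0$, we have $0\le wA_{k+1}'\le1/2$ and $A_{k+1}''\le0$. Since $\Theta$ vanishes to third order at zero, $\Psi$ is twice continuously differentiable, and

$$0\le\Psi'(w)\le\Omega(w),\qquad w\Psi''(w)\le\Omega(w).\tag{26}$$

Set $W=W_k$, $A=A_k(W)$, $A_*=\log_+(s/(\sqrt p\,\tau_k))$, and

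$$w^\circ=\Big(1-\frac{12c}{1+A}\Big)W,\qquad\varepsilon=\frac{\eta s^2}{(1+A_*)^3}+\frac{L_f\eta^2s^2}{n(1+A_*)^2}.$$

Lemma 1 gives $\|y\|^2\le w^\circ+C\varepsilon$ and $\sum_i\mathbb E_k\|S_i\|^2\le C\varepsilon$.

Let $P=\log(C_2np\kappa/\vartheta)$, where the absolute constant $C_2\ge3$ is chosen in Step 3. Put $G=s^2(L_f\eta^2/n+\eta P^3/H)$. The constants in Steps 1 and 2 do not depend on $C_2$.

**Step 1: contraction.** We claim that

$$\Psi(w^\circ)\le\Psi_k(W)-\mathbf 1_{\{A\ge1\}}\frac{3c}{1+A}\Psi_k(W)+\frac{\eta s^2}H.\tag{27}$$

In all cases $A_{k+1}(w^\circ)\le A+c$.

- If $A\ge1$, then $\Theta(A+c)\le e^{6c/(1+A)}\Theta(A)$. Thus $\Psi(w^\circ)\le e^{-6c/(1+A)}\Psi_k(W)$, which suffices.
- If $A<1$ and $MW\ge2s^2$, then $Mw^\circ+2s^2\le(1-3c)(MW+2s^2)$. Hence $A_{k+1}(w^\circ)\le A$.
- If $A<1$ and $MW<2s^2$, use $\Theta'\le12/H$ on $[0,2]$. The increase is at most $12cW/H\le\eta s^2/H$.

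**Step 2: noise.** By (26), the Hessian of $y\mapsto\Psi(\|y\|^2)$ is at most $6\Omega(\|y\|^2)I$. Let $y_i=y+S_1+\dots+S_i$ and expand around $y_{i-1}$. The linear term has mean zero, so (25) gives

$$\mathbb E_k\Psi(\|y_i\|^2)\le\mathbb E_k\Psi(\|y_{i-1}\|^2)+C\,\mathbb E_k\Big[\|S_i\|^2\big(\Omega(\|y_{i-1}\|^2)+\Omega(\|S_i\|^2)\big)\Big].$$

We have $\mathbb E_k\|y_{i-1}\|^2\le W+C\varepsilon$ and $M\varepsilon\le s^2$. By (25),

$$\mathbb E_k\Omega(\|y_{i-1}\|^2)\le C\Omega(W+C\varepsilon)\le C\omega(A).$$

By independence, the terms containing $\Omega(\|y_{i-1}\|^2)$ sum to at most $C\varepsilon\omega(A)$.

For the other terms, (9) and (11c) give $M\|S_i\|^2\le R_i^2$. With $t_i=\log_+(R_i/(\sqrt p\,\tau_k))$, it follows that

$$A_{k+1}(\|S_i\|^2)\le t_i+\tfrac12\log(3p)+c\le t_i+P.$$

By (11c) and (24),

$$\sum_i\mathbb E_k\big[\|S_i\|^2\Omega(\|S_i\|^2)\big]\le\frac{CL_f\eta^2}{n^2}\sum_i\mathbb E_k\Big[R_i^2\frac{\omega(t_i+P)}{(1+t_i)^2}\Big]\le CG.$$

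This cancellation is the reason two moments suffice. Finally, (26) gives $\Psi(\|y\|^2)\le\Psi(w^\circ)+C\varepsilon\omega(A)$. By (11a), for an absolute $C_1\ge1$,

$$\mathbb E_k\Psi(W_{k+1})\le\Psi(w^\circ)+C_1\varepsilon\omega(A)+CG.\tag{28}$$

**Step 3: absorption.** If $A\le A_*+P$, then (24) gives $\varepsilon\omega(A)\le CG$.

Otherwise $t=A-A_*>P$. Then $A\ge1$ and $MW+2s^2\ge e^{2t}s^2/p$. Since $e^{2t}\ge4p$ and $e^{2t}\ge(1+t)e^P$,

$$W\ge\frac{e^{2t}s^2}{2pM}\ge\frac{C_2(1+t)s^2}{8\nu}.$$

We also have $\Theta(A)\ge\omega(A)/8$, $1+A\le(1+A_*)(1+t)$, and $\varepsilon\le2\eta s^2/(1+A_*)$. Therefore

$$\frac{3c}{1+A}\Psi_k(W)\ge\frac{C_2\eta s^2\omega(A)}{512(1+A_*)}\ge\frac{C_2}{1024}\,\varepsilon\omega(A).$$

With $C_2=1024C_1$, the negative term in (27) absorbs the middle term in (28). In both cases the drift is at most $CG$. Since $P\le CJ$, this proves (13).

## Appendix C: Coarse Bound for the Powerball Gain

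Use the notation of Appendix A with $w_i=\phi_k(g_i)$ from (15). Since $h_k\le\eta$, we have $|\phi_k(g)|\le2\eta\max\{|g|,\tau_k\}$. Hence

$$\phi_k(g)^2\le2\eta\,g\phi_k(g)+4\eta^2\tau_k^2.\tag{29}$$

Define

$$I=\frac1n\sum_i\langle g_i,w_i\rangle,\qquad E^2=\frac1n\sum_i\|g_i-u\|^2,\qquad Z=\frac1n\sum_i\|z_i\|^2.$$

Young's inequality gives $\langle u,\bar w\rangle\ge I-2\eta E^2-(8\eta n)^{-1}\sum_i\|w_i\|^2$. By (22) and (29),

$$W_{k+1}\le W_k-\Gamma-I/2+2\eta E^2+\eta p\tau_k^2.$$

Since $E^2\le2Z+2D^2$, (21) turns this into

$$W_{k+1}\le W_k-\tfrac12(\Gamma+I+\eta E^2)+\eta p\tau_k^2+5\eta Z.\tag{30}$$

Let $U=36p^2/\nu$. We claim that $W_k\ge U\tau_k^2$ implies $\Gamma+I+\eta E^2\ge4\eta p\tau_k^2$.

- If $\|u\|\ge8p\tau_k$, then $E\ge4p\tau_k$ or $\|\bar g\|\ge4p\tau_k$. In the second case, use $I\ge\eta\tau_k^{1-\gamma}\|\bar g\|^{1+\gamma}$.
- If $\|u\|<8p\tau_k$, then $F\le32p^2\tau_k^2/\nu$, and (21) gives $\Gamma\ge4\eta p\tau_k^2$.

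The choice of $c'$ gives $3U(\tau_k^2-\tau_{k+1}^2)\le\eta p\tau_k^2$, and $\eta p\le U$. Apply (30) separately for $W_k\ge U\tau_k^2$ and $W_k<U\tau_k^2$. In both cases,

$$(W_{k+1}-3U\tau_{k+1}^2)_+\le(W_k-3U\tau_k^2)_++5\eta Z.$$

The positive part vanishes at $k=0$, and $\mathbb E_kZ\le\sigma^2$. Summation proves (17).

## Appendix D: Exact Scalar Exponents

Here $C$ may depend on the schedule and on $V,\gamma,\theta,B,T_0$, but not on $k$, $T$, or $\sigma$.

**Step 1: the linear coefficients.** Take $x_0=0$, divide (18) by $\sigma$, and let $\sigma\to\infty$. The powerball term vanishes on each of the finitely many noise paths. By (19), the limiting variances satisfy

$$v_{j+1}=(1-a_j)^2v_j+a_j^2,\qquad v_j\le V/j\quad(j\ge T_0).$$

In particular, $a_j=\mathcal O(j^{-1/2})$. With $z_j=ja_j$, the recursion implies

$$z_j^2/j\le jv_{j+1}-(j-1)v_j+(2z_j-1)v_j.$$

Summing from $k\ge T_0$ gives

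$$\sum_{j=k}^{T-1}\frac{z_j^2-V(2z_j-1)_+}{j}\le V.$$

The number $a_V$ is the larger root of $z^2=V(2z-1)$. For all $z\ge0$,

$$z^2-V(2z-1)_+\ge2(a_V-V)(z-a_V).$$

For $z\ge1/2$ this is the tangent inequality at $a_V$, and for $z<1/2$ the right side is negative. Hence $\sum_{j=k}^{T-1}a_j\le a_V\log(T/k)+C$. Summing over dyadic blocks then shows that $\sum_ja_j^2<\infty$.

Choose $k_1\ge T_0$ with $a_j\le1/2$ for $j\ge k_1$. Then

$$\prod_{j=k}^{T-1}(1-a_j)\ge C^{-1}(k/T)^{a_V}\qquad(k_1\le k\le T).\tag{31}$$

Taking $\sigma=0$ and $x_0=1$ proves part 1, because none of the earlier factors vanishes.

**Step 2: noise injected by the powerball term.** For $\sigma>0$ we have

$$|\mathcal P(x+\sigma)+\mathcal P(x-\sigma)|\le2\sigma^{\gamma-1}|x|.$$

By scaling and oddness, it suffices to check $\sigma=1$ and $x\ge0$. For $x\le1$, use $(1+x)^\gamma\le1+x$ and $(1-x)^\gamma\ge1-x$. For $x>1$, use concavity.

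Put $\epsilon_k=b_k\sigma^{\gamma-1}$, and suppose $k\ge k_1$ and $\epsilon_k\le1/4$. Then

$$|\mathbb E_kx_{k+1}|\ge(1-a_k)(1-2\epsilon_k)|x_k|\ge|x_k|/4.\tag{32}$$

If $|x_k|\le\sigma$, the conditional standard deviation of $x_{k+1}$ is at least $\epsilon_k\sigma/2$. If $|x_k|>\sigma$, apply (32). In both cases,

$$\mathbb E_kx_{k+1}^2\ge\epsilon_k^2\sigma^2/4.\tag{33}$$

**Step 3: the decay of $b_k$.** For part 2 it suffices to treat $0<\theta\le1$. Define $\Lambda_k=-\log\sum_{j\ge k}b_j$.

If $b_k>0$, choose $\sigma$ so that $\epsilon_k=1/4$. For large $k$, (19) and (33) give $\sigma^2\le128B(k+1)$. Thus $b_k\le Ce^{-(1-\gamma)k^\theta/2}$, and

$$\Lambda_k\ge k^\theta/C\quad\text{for all large }k.\tag{34}$$

For a bound in the other direction, take $\sigma=0$. The possible values of $x_k$ form an interval $[-r_k,r_k]$, where $r_0=1$ and

$$r_{k+1}=r_k\max_{0\le t\le1}\big|(1-a_k)t-b_kr_k^{\gamma-1}t^\gamma\big|\ge d_\gamma|1-a_k|\,r_k.$$

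Here $d_\gamma>0$ is the uniform distance on $[0,1]$ from $t$ to the multiples of $t^\gamma$. Hence $r_k\ge e^{-Ck}$.

Suppose $b_kr_k^{\gamma-1}\le k^{-2}$ for all large $k$. Taking $t=1$ and using (31) would give $r_T\ge T^{-a_V}/C$, contradicting $r_T^2\le B(T)$. So $b_k\ge e^{-Ck}$ infinitely often. Every $\Lambda_k$ is therefore finite, and $\Lambda_k\le Ck$ infinitely often.

Start at any large index with $\Lambda_k\le Ck$, and advance to the first $k$ for which

$$\Lambda_{k+1}-\Lambda_k\ge\theta\Lambda_k/(2k).$$

Such a $k$ exists, since otherwise $\Lambda_k=\mathcal O(k^{\theta/2})$, contrary to (34). The ratio $\Lambda_k/k$ does not increase along the way. We obtain infinitely many $k$ with

$$\Lambda_k\le Ck,\qquad b_ke^{\Lambda_k}=1-e^{-(\Lambda_{k+1}-\Lambda_k)}\ge\frac{\Lambda_k}{Ck}.\tag{35}$$

**Step 4: the critical noise level.** For such a $k$, choose $\sigma^{1-\gamma}=4e^{-\Lambda_k}$. Then $\sum_{j\ge k}\epsilon_j=1/4$. Apply (33) in round $k$ and (32) in all later rounds. By (31) and (35),

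$$\mathbb Ex_T^2\ge C^{-1}\sigma^2(\Lambda_k/k)^2(k/T)^{2a_V}\qquad(T>k).$$

Take $T=\lceil(N\Lambda_k)^{1/\theta}\rceil$ with a large constant $N$. Then $T>k$ by (34), and $B(T)\le Ce^{-N\Lambda_k}\le\sigma^2/T$ for large $k$. So (19) implies

$$\Lambda_k^2k^{2a_V-2}\le CT^{2a_V-1}.$$

Since $k\ge\Lambda_k/C$ and $a_V>1$, this gives $\Lambda_k^{2a_V}\le C\Lambda_k^{(2a_V-1)/\theta}$. Letting $k\to\infty$ proves $\theta\le\theta_V$.

**Step 5: attainment.** Let $1<a<a_V$ and $a_k=a/(k+4a)$. The linear recursion contracts by a factor at most $((k+4a)/(T+4a))^a$ between rounds $k$ and $T$. Its noise contributes variance at most

$$\sigma^2\sum_{j<T}\frac{a^2}{(j+4a)^2}\Big(\frac{j+1+4a}{T+4a}\Big)^{2a}=\Big(\frac{a^2}{2a-1}+o(1)\Big)\frac{\sigma^2}T.\tag{36}$$

This is the classical constant of Chung [17], and it is smaller than $V$. The linear claim follows.

For the second claim, choose $a$ and $\theta'$ with $\theta<\theta'<1-1/(2a)$. Add $b_k=\tau_k^{1-\gamma}/4$, where $\tau_k=e^{-k/24}$. Put $m_k=\max\{\sigma,\tau_k\}$, so that $6m_{k+1}\ge6m_k-\tau_k/4$. Then $|x_k|\le6m_k$ on every path, by induction:

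- If $|x_k|\le3m_k$, the step has length at most $2m_k$.
- If $|x_k|>3m_k$, the step points toward zero and has length between $\tau_k/4$ and $|x_k|$.

Let $k_0=\lceil T^{\theta'}\rceil$ and $s=\max\{\sigma,e^{-k_0/48}\}$, and unroll (18) from $k_0$. The state $x_{k_0}$ contributes at most $Cs(k_0/T)^a$. The later powerball terms contribute at most $Cse^{-(1-\gamma)k_0/48}$ in total. Both are $o(s/\sqrt T)$, uniformly in $\sigma$. By (36), for all large $T$,

$$\mathbb Ex_T^2\le Vs^2/T\le e^{-T^\theta}+V\sigma^2/T.$$

This completes the proof of Theorem 3.
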